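# SMALL NETWORKS, FAR FROM UNSAFE: THE PRICE OF STRUCTURAL SECURITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large must a neural network be if no $k$ structural edits can change its policy? We determine the answer, up to polylogarithmic factors, for every finite-precision policy. First, a policy with $d$ input bits, $C$ output bits and circuit size $s$ has a ReLU realization with $\tilde O(s+Ck/\varepsilon)$ neurons and $\tilde O(s+Ck/\varepsilon)+O(dk)$ parameters that remains $\varepsilon$-accurate on every input after any $k$ weights or neurons are deleted. The parameter count is nearly optimal. In particular, every decision policy has a realization with $\tilde O(s)$ neurons that survives the removal of any $1/\mathrm{polylog}(s)$ fraction of them. Second, we derive this from a general theorem on worst-case faults: every Boolean circuit of size $s$, whatever its depth, has an equivalent of size $\tilde O(s)$ in which any $t$ faulty gates do no more harm than $t$ flipped input and output bits. One circuit works for all $t$, and the faults may be placed anywhere. Third, this guarantee cannot be had at constant overhead. For an explicit function, it requires a size factor $\Omega(\log s/\log\log s)$ and, at near-linear size, near-linear depth.

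## 1 INTRODUCTION

Safety behavior in trained networks is often structurally fragile. Removing a small set of weights or neurons can disable refusal while leaving other abilities intact (Wei et al., 2024; Wu et al., 2026). Anonymous (2026) formalizes this phenomenon as a Hamming distance between safe and unsafe masks of a parent network. That work shows that the distance can equal one, that it is NP-hard to estimate, and that bounds on single edits can certify a deployed mask.

A defender then needs to know whether a large distance is affordable. Replicating the model multiplies its size by the edit budget $k$. Coded computation shares redundancy among many values, but existing schemes protect each layer separately. Since an attacker may spend the whole budget on one layer, they pay at least $k$ for every layer. On a sequential computation this is no better than replication.

We show that the costs of computation and protection add. Up to polylogarithmic factors, the number of parameters needed is

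$$s+k\,(d+C/\varepsilon), \tag{1}$$

regardless of the depth of the policy. The contributions are as follows.

1. Theorem 1 attains Eq. (1) with an ordinary ReLU network on unencoded inputs. No hidden neuron or weight is trusted, and benign behavior is protected together with safety. Proposition 2 gives the matching lower bound.
2. Theorem 3 compiles any circuit, with polylogarithmic overhead, so that $t$ internal faults are equivalent to at most $t$ errors at its inputs and outputs. With encoded inputs and outputs, circuits of any depth can therefore tolerate arbitrary faults in a $1/\mathrm{polylog}$ fraction of *all* their gates (Corollary 4).
3. Theorem 5 proves a superlinear size bound and a size–depth tradeoff for such compilers.

## 2 RELATED WORK

**Structural security.** We use the mask model and the fixed-mask distance of Anonymous (2026). That paper analyzes a given parent, whereas we optimize over parents. Earlier work on neural fault tolerance uses replication (Phatak & Koren, 1995) or bounds the propagation of errors through a given network (El Mhamdi & Guerraoui, 2017).

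**Worst-case faults.** Reliable computation by replication goes back to von Neumann (1956), and coded computation was developed by Gál & Szegedy (1995) and Spielman (1996b). For $k$ faults of the restricted short-circuit type, Kleitman et al. (1997) obtain size $O(ks+k^{\log 3})$.

The closest result is that of Anshu et al. (2026), who tolerate an almost-linear number of arbitrary faults per time step, with overhead $2^{O(\log^{2/3}N)}$ at physical width $N$. Applied to a computation of width $w$ and duration $T$ with budget $k$, it gives size $T(w+k)^{1+o(1)}$. For a total fault budget, Corollary 4 removes the term $Tk$ and makes the overhead polylogarithmic. Their scheme allows fresh faults at every step, which ours does not. Gay & Jeronimo (2026b) tolerate a constant fraction of faults per step in quantum circuits, assuming free noiseless classical computation. We borrow the term *fault-equivalent* from Rodatz et al. (2025).

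**Techniques.** Our code is an expander code (Sipser & Spielman, 1996) on an abelian cubical complex, as in Dinur et al. (2024). Its testability proof follows Dinur et al. (2022), with the three-direction argument of Viderman (2015). Gay & Jeronimo (2026a) also use group-invariant codes with equivariant encoders, to build short PCPs.

Checking and resuming work at all scales resembles the interactive coding of Schulman (1992) and the depth-robust graphs of Erdős et al. (1975). Our agreement circuit adapts the recursive protocol of Berman et al. (1992). Our summation circuit combines sum-check polynomials (Lund et al., 1992) with a recursion of doubly logarithmic depth in the style of Ben-Sasson & Sudan (2008). The lower bound joins a chain argument from distributed agreement (Fischer & Lynch, 1982) to the depth reduction of Valiant (1977).

## 3 PROBLEM SETUP

A policy is a map $f:\{0,1\}^d\to\{0,1\}^C$. Circuits have gates of fan-in at most two, unrestricted fan-out, and a separate gate for each output. Size counts inputs and gates, and $s(f)$ is the minimum size of a circuit for $f$. A network with $P$ parameters evaluated in $b$-bit fixed-point arithmetic yields a circuit of size $O(Pb^2)$, so quantized models are covered. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

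A parent $F_\theta$ is a feed-forward ReLU network with affine outputs, in which skip connections are allowed. A mask $m$ induces $F_{\theta,m}=F_{m\odot\theta}$. We deploy the full mask $\mathbf 1$. An *edit* deletes one parameter or one hidden neuron.

**Definition 1 (Secure realization).** *A network is a $(k,\varepsilon)$-secure realization of $f$ if every network obtained from it by at most $k$ edits is within $\varepsilon$ of $f$, in every output and on every input.*

If $\varepsilon<1/2$, no mask within $k$ edits is then $\varepsilon$-close to any other policy. In the notation of Anonymous (2026), $D^{\mathrm{fixed}}(\mathbf 1)>k$ for all unsafe Boolean targets at once.

A *faulty* gate outputs a bit chosen by an adversary who knows the circuit and its input. Write $d_{\mathrm H}$ for Hamming distance.

**Definition 2 (Fault equivalence).** *A circuit is fault-equivalent to $f$ if, for every input $x$, every $t\ge0$ and every execution with $t$ faulty gates, its output $y$ satisfies*

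$$d_{\mathrm H}(x,x')+d_{\mathrm H}(y,f(x'))\le t\qquad\text{for some }x'. \tag{2}$$

Some damage at the boundary is unavoidable, because the adversary can corrupt output gates. Eq. (2) says that access to the interior gives no advantage over access to the inputs and outputs.

## 4 HARDENING A DEPLOYED MASK

**Theorem 1 (Additive cost of security).** *Let $f:\{0,1\}^d\to\{0,1\}^C$ have a circuit of size $s$, and let $k\ge1$ and $0<\varepsilon<1/2$. Then $f$ has a $(k,\varepsilon)$-secure realization with*

$$\tilde O(s+Ck/\varepsilon)\ \text{ neurons}\qquad\text{and}\qquad \tilde O(s+Ck/\varepsilon)+O(dk)\ \text{ parameters}.$$

*Its weights and activations have $O(\log(dk/\varepsilon))$ bits.*

Take $C=1$, $\varepsilon=1/4$ and $k=s$. The network has $\tilde O(s)$ neurons, and no set of $s$ hidden neurons is needed for any of its decisions. Thus no decision policy forces the existence of a small set of safety-critical neurons.

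**Proposition 2 (Matching lower bound).** *Suppose $f$ depends on all $d$ inputs, has no constant output, and $\varepsilon\le1/4$. Every $(k,\varepsilon)$-secure realization has at least $\max\{d(k+1),\,Ck/(8\varepsilon)\}$ parameters. If it can be evaluated in $b$-bit fixed-point arithmetic, it also has $\Omega(s(f)/b^2)$ parameters.*

For networks of polylogarithmic precision, Eq. (1) with $s=s(f)$ is therefore tight up to polylogarithmic factors for each such policy. Both proofs are in Appendix A.

## 5 INTERNAL FAULTS VERSUS BOUNDARY FAULTS

**Theorem 3 (Fault equivalence at polylogarithmic overhead).** *Every function with a circuit of size $s$ has a fault-equivalent circuit of size $s(\log s)^{O(1)}$.*

We use the following result of Spielman (1996a). There are binary linear codes of constant rate that correct a constant fraction of errors and have encoding and decoding circuits of size $O(n\log n)$ at length $n$. They exist for all message lengths, after padding by a constant factor. Choose such codes of length $O(s+k)$ that correct $2k$ errors, and apply Theorem 3 to the map that decodes, evaluates $f$ and encodes. This gives the next statement.

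**Corollary 4 (A total fault budget at any depth).** *There is a circuit of size $\tilde O(s+k)$ that, despite any $k$ faulty gates, maps every word within distance $k$ of the encoding of $x$ to a word within distance $k$ of the encoding of $f(x)$.*

The construction behind Theorem 3 is a hierarchy of blocks. A block receives $2^j$ instructions and hands the first half to a smaller block. It checks the answer, keeps the longest correct prefix, and asks a second smaller block to continue from there. Defeating the check costs a number of faults nearly proportional to $2^j$. Consequently each fault destroys only polylogarithmically many instructions' worth of progress, and this rate does not worsen from level to level.

There are two obstacles. A defeated block may return a word that encodes nothing, and its parent must still reach a well-defined state. The checks must also tolerate a nearly linear number of faults at nearly linear size. Appendix B handles both with a translation-invariant code that supports local testing and protected Fourier transforms.

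## 6 UNAVOIDABLE OVERHEAD

For odd $n$, let $f_n:\{0,1\}^n\to\{0,1\}^n$ write the majority of its input on every output. It has a circuit of size $O(n)$.

**Theorem 5 (Size and depth lower bounds).** *If a circuit of size $S$ and depth $h$ is fault-equivalent to $f_n$, then*

$$S=\Omega\!\left(\frac{n\log n}{\log\log n}\right)\qquad\text{and}\qquad Sh=\Omega(n^2).$$

The worst-case overhead of fault equivalence is thus $(\log s)^{\Theta(1)}$. The large depth of our construction is also necessary, even for functions that have shallow circuits. The proof is in Appendix A.3.

## 7 DISCUSSION

Estimating the structural distance of a given network is NP-hard (Anonymous, 2026). Theorem 1 shows that a designer can instead guarantee the distance by construction. Given a prime and some small-bias lists that depend only on the size, the construction takes polynomial time.

**Limitations.** Inputs have finite precision. The networks are compiled, and we make no claim that training finds them. They are deep, use long skip connections, and carry large polylogarithmic factors. Their parameter count is nearly optimal, but they may have many more neurons than a dense realization. Unrestricted fine-tuning is outside the edit model. We do not determine the optimal exponent in Theorem 3, or whether Corollary 4 can reach a constant fraction of all gates at polynomial size.

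## 8 CONCLUSION

Every finite-precision policy can be placed more than $k$ edits away from every other policy. Up to polylogarithmic factors, the only additional cost is the redundancy needed to read the input and write the output.

## A PROOFS FOR THE NETWORK RESULTS AND LOWER BOUNDS

### A.1 Proof of Theorem 1

*Proof.* Cut the input into blocks of length $\Theta(k)$, padding the last with zeros. Encode each block with a Spielman code that corrects $k$ errors. There are $O(d+k)$ code bits, and each is a parity of $O(\min\{d,k\})$ inputs.

Compute each parity in its own module. One neuron forms the sum $n\in[0,2^h]$, where $h=O(\log 2d)$. The maps $n\mapsto|n-2^j|$, for $j=h-1,\dots,1$, preserve parity and end in $\{0,1,2\}$. The module outputs $\mathrm{ReLU}(1-|n-1|)$. Each absolute value takes two neurons. Altogether the modules use $\tilde O(d+k)$ neurons and $O(dk)+\tilde O(d+k)$ parameters. These parameters are integers, so module outputs remain nonnegative integers under all edits. We read a positive value as the bit 1.

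Let $r$ be a power of two in $[k/\varepsilon,2k/\varepsilon)$. Let $g$ decode the blocks, apply $f$, and repeat each output $r$ times. Theorem 3 gives a circuit of size $\tilde O(s+Ck/\varepsilon)$ that is fault-equivalent to $g$. Replace each gate by a constant-size module of NOR neurons $\mathrm{ReLU}(1-a-b)$. On nonnegative integer inputs, such a neuron outputs 0 or 1, whichever of its parameters are deleted. Each network output is the average of its $r$ copies.

Assign each edge to the neuron that it enters. An edit then corrupts one code bit, makes one gate faulty, or removes one term of an average. Suppose there are $k_1,k_2,k_3$ edits of these kinds, with sum at most $k$. By Eq. (2), the circuit output is within $k_2$ of $g(u')$, where $u'$ is within $k_1+k_2$ of the correct encoding. Hence $g(u')$ consists of copies of $f(x)$. Each average has at most $k_2+k_3$ wrong terms, so its error is at most $k/r\le\varepsilon$. □

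### A.2 Proof of Proposition 2

*Proof.* If an input has at most $k$ outgoing edges, deleting them makes the network independent of it. This is impossible, so there are at least $d(k+1)$ parameters.

Fix an output with $n$ incoming edges, and two inputs on which its target values are 0 and 1. After at most $k$ edits, the difference between its two values lies in $[1-2\varepsilon,1+2\varepsilon]$. In particular $n>k$. The difference is a sum of $n$ edge contributions. Deleting the $k$ largest lowers it by at least $k(1-2\varepsilon)/n\ge k/(2n)$. Thus $k/(2n)\le4\varepsilon$. Summing over outputs gives the second bound.

Finally, simulating the arithmetic of a network with $P$ parameters and rounding its outputs computes $f$ in size $O(Pb^2)$. □

### A.3 Proof of Theorem 5

*Proof.* Let $n$ be large. We first show:

(∗) For every set $Z$ of at most $n/8$ nodes, some directed path avoiding $Z$ has total fan-out greater than $n/8$.

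Force the nodes of $Z$ to zero. By Eq. (2), an execution with at most $n/4$ faults has output within $n/4$ of $0^n$ or of $1^n$. Call the corresponding bit its *decision*. Setting all free inputs to 0 gives decision 0, and setting them to 1 gives decision 1. Hence two executions that differ in a single input $u\notin Z$ have different decisions.

We maintain two executions with different decisions, in which the same nodes are prescribed and the prescribed values differ only at one node $u\notin Z$. Inputs count as prescribed. In each execution, force every unprescribed successor of $u$ to its present value. Now pass from the first execution to the second by changing one prescribed value at a time, beginning with $u$. Changing $u$ affects no other node, so it cannot change the decision. Therefore changing some newly forced successor does. That successor lies outside $Z$ and becomes the new $u$.

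The nodes $u$ trace a path avoiding $Z$. If (∗) failed, at most $n/4$ gates would ever be forced, and the path could be extended forever. This proves (∗).

There are at most $2S$ edges, so at most $n/8$ nodes have fan-out above $16S/n$. Taking these as $Z$ gives $(h+1)\cdot16S/n>n/8$, which is the second bound.

For the first bound we use the lemma of Valiant (1977). If an acyclic graph has $e$ edges and all its paths have fewer than $2^H$ edges, then for each $r\le H$ one can remove at most $re/H$ edges so that all remaining paths have fewer than $2^{H-r}$ edges.

Replace each circuit node by a path whose length is its fan-out, attaching incoming edges at the start and outgoing edges at the end. The new graph has at most $3S$ vertices and $4S$ edges. Take $H=\lceil\log4S\rceil$ and $r=\lceil\log(64S/n)\rceil$, so that $2^{H-r}\le n/8$. Let $Z$ contain each node whose path contains the head of a removed edge. Every circuit path avoiding $Z$ has total fan-out at most $n/8$, so (∗) gives $4Sr/H\ge|Z|>n/8$. Thus $(S/n)\log(64S/n)=\Omega(\log n)$, as required. □

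## B PROOF OF THEOREM 3

By padding, assume that $s$ is large, and put $L=\lceil\log^2s\rceil$. In this appendix, $\tilde O(u)$ means at most $uL^{O(1)}$. We index vectors by groups $G=\mathbb F_2^\ell$, identified with $\{0,\dots,W-1\}$, where $W=2^\ell$. Every $W$ that occurs is $s^{O(1)}$, so $\ell\le L$.

We work over a prime field $\mathbb F=\mathbb F_Q$ with $Q\equiv1\pmod{2^{L^c}}$. The constant $c\ge1$ is fixed after Lemma 11. Linnik's theorem bounds the least such prime by a fixed power of the modulus, so $\log Q=\tilde O(1)$. The field contains roots of unity of order $2^L$.

### B.1 A translation-invariant code

For a list $v=(v_1,\dots,v_\Delta)$ in $G$, let $T_{v_a}$ be translation by $v_a$. Let $A_v$ be the average of these translations, acting on real functions. The *bias* of $v$ is the largest absolute eigenvalue of $A_v$ on a nontrivial character. Hoeffding's inequality and a union bound give lists of bias $\lambda$ and length $O(L/\lambda^2)$.

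Fix $\lambda=10^{-4}$, a common length $\Delta=O(L)$ divisible by 6, and a *standard list* of bias at most $\lambda$ in each $G$. Write $A$ for its operator. Fourier expansion and Cauchy–Schwarz give

$$\operatorname{Var}(A\phi)\le\lambda^2\operatorname{Var}\phi,\qquad \|A\phi\|^2\le(\sigma+\lambda^2)\|\phi\|^2, \tag{3}$$

where $\sigma$ is the density of the support of $\phi$, and norms use the uniform probability measure.

Let $D=2\Delta/3$. The alphabet $\Sigma$ consists of the polynomials in $\mathbb F[X_1,X_2,X_3]$ of degree at most $D$ in each variable. A symbol occupies $\tilde O(1)$ bits. Coefficients are read modulo $Q$, so every bit string represents a symbol. For a triple of lists $\mathbf v=(v^1,v^2,v^3)$, let $\mathcal C_{\mathbf v}$ consist of the words $y\in\Sigma^G$ satisfying

$$y_g|_{X_i=a}=y_{g+v^i_a}|_{X_i=a}\qquad(g\in G,\ i\in[3],\ a\in[\Delta]). \tag{4}$$

This code is linear and translation-invariant. The *message* of a codeword $y$ is the vector $g\mapsto y_g(0,0,0)$.

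Call a list *balanced* if every character equals $-1$ on at most $D$ of its entries. Standard lists and their images under linear maps, including the zero list, are balanced. For balanced lists define

$$E_v(X)=\prod_{a=1}^{\Delta}\Big(1-\frac{X}{2a}(1-T_{v_a})\Big),\qquad \mathrm{Enc}_{\mathbf v}(m)=E_{v^1}(X_1)E_{v^2}(X_2)E_{v^3}(X_3)\,m. \tag{5}$$

The characters form a basis of $\mathbb F^G$. On a character $\chi$, the operator $E_v(X)$ multiplies by $\prod_{a:\chi(v_a)=-1}(1-X/a)$. It therefore has degree at most $D$ and satisfies $E_v(0)=1$ and $(1-T_{v_a})E_v(a)=0$. Hence $\mathrm{Enc}_{\mathbf v}(m)$ is a codeword with message $m$.

We omit $\mathbf v$ when all three lists are standard. The encoding is linear and commutes with translations. It sends the constant vector $\beta$ to the word with the constant polynomial $\beta$ at every position.

Call $\mathcal C_{\mathbf v}$ *correctable* if the nontrivial eigenvalues of $A_{v^2}A_{v^1}$ have absolute value at most $\lambda$. The standard code is correctable. Put $\mu=10^{-4}$. Whenever we update a word position by position, each position has its own circuit of size $\tilde O(1)$. One fault then spoils at most one symbol of that update.

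**Lemma 6 (Correction and re-encoding).** *Let $\mathcal C_{\mathbf v}$ be correctable and let $\mathbf u$ be a balanced triple. There are circuits of size $\tilde O(W)$ with the following property. Suppose the input is within $\mu W$ of a codeword $y\in\mathcal C_{\mathbf v}$ with message $m$, and there are $t<W/\Lambda$ faults, for a suitable $\Lambda=\tilde O(1)$. Then the circuits output*

*(a) the word $y$, with at most $\Delta t$ wrong symbols;*

*(b) the word $\mathrm{Enc}_{\mathbf u}(m)$, with $\tilde O(t)$ wrong symbols.*

*Proof.* (a) A pass in direction $i$ replaces the symbol at $g$ by the polynomial that agrees, on $X_i=a$, with the current symbol at $g+v^i_a$ for more than $5\Delta/6$ values of $a$. If there is none, it writes zero. Two such polynomials would agree for more than $D$ values of $a$, so the choice is unique. It is found by Reed–Solomon decoding of each coefficient. The new symbol is correct if fewer than $\Delta/6$ of these neighbors are wrong.

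A round consists of a pass in direction 1 and then a pass in direction 2. Without faults, the error sets $S$ before and $S'$ after a round satisfy $1_{S'}\le36A_{v^2}A_{v^1}1_S$. Eq. (3) also holds for this product of operators. So $|S|\le\mu W$ implies

$$|S'|\le36^2(\mu+\lambda^2)|S|\le|S|/2.$$

Each fault changes at most $\Delta$ outputs of its round. If $\Delta t\le\mu W/2$, the number of errors stays at most $\mu W$. After $\ell+1$ rounds it is at most $\Delta t$.

(b) Apply the $3\Delta$ factors of $\mathrm{Enc}_{\mathbf u}$ to $m$ one at a time. Each partial product is a polynomial with at most $(\Delta+1)^3$ coefficients, which are vectors in $\mathbb F^G$. Store each coefficient as the message of a separate word of $\mathcal C_{\mathbf v}$.

A new coefficient is a linear combination of at most three translates of old coefficients. Form the same combination of the stored words, which gives a codeword with the required message. Apply (a) at the start and after every step, so that each word always has $O(\Delta t)$ errors.

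Finally, at each $g$, read the constant terms of the stored words. Outside $\tilde O(t)$ positions, these are the coefficients of $\mathrm{Enc}_{\mathbf u}(m)_g$. □

### B.2 Registers and gadgets

A *register of width $W$* is a word in $\Sigma^G$. It *holds* $m$ if it is within $\mu W$ of $\mathrm{Enc}(m)$. By Lemma 6(a), it holds at most one vector. A vector has *length $w$* if it vanishes outside its first $w$ coordinates. A *scalar* is a constant vector.

A *gadget of width $W$* for a task is a circuit of size at most $\Lambda W$ that performs the task whenever it contains fewer than $W/\Lambda$ faults. Here $\Lambda=\tilde O(1)$ does not depend on $W$. Performing the task means that, if the input registers hold admissible arguments, then the output registers hold the result. A composition of $\tilde O(1)$ gadgets, with widths within a factor $\tilde O(1)$ of $W$, is again a gadget.

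**Lemma 7 (Basic operations).** *At every width there are gadgets for:*

1. *fixed vectors, linear combinations, translations, and invertible linear changes of the index;*
2. *splitting a register into two of half the width, and merging two registers;*
3. *functions of scalars with circuits of size $\tilde O(1)$, multiplication of a vector by a scalar, summation of all entries, and reading or writing a fixed entry;*
4. *shifting or truncating a vector by an amount given as a scalar;*
5. *the discrete Fourier transform of length $2^h$, and its inverse, along any $h$ index bits.*

*Proof.* Begin each operation with Lemma 6(a), so that the inputs have $\tilde O(t)$ errors. Fixed vectors are hard-wired. Linear combinations, translations, functions of scalars and multiplication by a scalar are performed symbol by symbol.

For an invertible linear map $U$, we have $\mathrm{Enc}(m\circ U)_g=\mathrm{Enc}_{U\mathbf v}(m)_{Ug}$, where $\mathbf v$ is standard. So Lemma 6(b) changes the index.

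To split, re-encode using the standard list of the subgroup $\mathbb F_2^{\ell-1}$. The two cosets then carry the standard encodings of the two halves of $m$. To merge, observe that pairs of codewords on these cosets form a linear code invariant under all translations of $G$. This code can be corrected half by half, so the proof of Lemma 6(b) applies to it.

Permuting index bits, splitting, and merging with zero lets us erase all entries whose index has a given value in a given bit. The sum of entries is the scalar $\prod_i(1+T_{e_i})m$, where the $e_i$ are the basis vectors of $G$. To read an entry, erase the others and sum. To write an entry, add a scalar multiple of a fixed vector.

Consider integer addition of $2^j$ to the index. On the set where bits $j,\dots,i-1$ are one and bit $i$ is zero, it is a translation of $G$. Adding these at most $\ell$ pieces gives the shift, with overflowing entries dropped. Subtraction is symmetric. A general shift is a sequence of these, selected by the binary digits of the offset. Shifting up and back down truncates.

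The Fourier transform factors into $h$ two-by-two matrices acting on single index bits, $O(h^2)$ diagonal matrices depending on two index bits, and a bit reversal (Coppersmith, 1994). The factorization is valid over any field with the required root of unity. Each factor is a combination of the operations above. □

In particular, a gadget may enlarge its width by a factor $\tilde O(1)$, work there, and return.

**Lemma 8 (Short products).** *If $w^2\le W$, there is a gadget for the entrywise product of two vectors of length $w$.*

*Proof.* After doubling the width if necessary, write $G=G'\times G'$, with $x$ and $y$ supported on the first factor. Use Lemma 7 to form $x'(g_1,g_2)=x(g_1)$ and $y'(g_1,g_2)=y(g_2)$. Let $v^1,v^2$ be the standard lists of the two factors. Compute $\mathrm{Enc}_{(v^1,0,0)}(x')$ and $\mathrm{Enc}_{(0,v^2,0)}(y')$ by Lemma 6(b), and multiply them symbol by symbol.

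The two encoders act on different coordinates, so the result is $\mathrm{Enc}_{(v^1,v^2,0)}(x'y')$ with $\tilde O(t)$ errors. This code is correctable, since a nontrivial character is nontrivial on at least one factor. Re-encode in the standard code, substitute $g_2\mapsto g_1+g_2$, and erase the entries with $g_2\ne0$. □

### B.3 Recovering from an arbitrary word

**Lemma 9 (Agreement).** *Let $\eta=2\cdot10^{-6}$. There is a circuit of size $\tilde O(W)$ with $W$ input and output bits such that, with fewer than $10^{-6}W$ faults, all but $\eta W$ outputs equal a common bit. If at least 90% of the inputs are equal, the common bit is their value.*

*Proof.* For $W=1$, use the identity. Otherwise perform two phases, each with its own circuit for $W/2$.

In a phase with current word $y$, position $g$ computes $Ay(g)$. Each position in the first half sends the bit $[Ay(g)\ge1/2]$ to the smaller circuit. Position $g$ then adopts 0 if $Ay(g)<1/4$ and adopts 1 if $Ay(g)>3/4$. Otherwise it adopts output $g\bmod W/2$ of the smaller circuit. After both phases, position $g$ outputs $[Ay(g)\ge1/2]$.

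Let $\bar y$ be the mean of $y$. By Eq. (3), all but a fraction $25\lambda^2+10^{-6}<\eta$ of the positions are fault-free and satisfy $|Ay(g)-\bar y|\le0.1$. Call these positions typical. If 90% of the bits agree, every typical position adopts their value, whatever the smaller circuit does.

One of the two smaller circuits has fewer than $10^{-6}W/2$ faults. Consider its phase. If $\bar y>0.6$, typical positions send 1, so the smaller circuit decides 1. No typical position adopts 0 on its own. The case $\bar y<0.4$ is symmetric. In the remaining case, all typical positions follow the smaller circuit.

In each case, all but $2\eta W$ positions agree after that phase. A later phase preserves their value, and the last step leaves at most $\eta W$ exceptions. Each of the $\ell$ levels of recursion has total size $\tilde O(W)$. □

**Lemma 10 (Local testability).** *Let $\tau=10^{-6}/(3\Delta)$. If a word violates the standard constraints (4) at fewer than $\tau W$ positions, it is within $10^{-6}W$ of $\mathcal C$.*

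*Proof.* Repeatedly change one symbol whenever this reduces the number of violated constraints. At most $10^{-6}W$ changes occur. Let $y$ be the final word and let $r(g)$ count its violations at $g$. The support of $r$ has density at most $10^{-6}$. We show that $r\le324Ar$ pointwise. Eq. (3) then forces $r=0$, because $324^2(10^{-6}+\lambda^2)<1$.

Fix $g$ and consider the $3\Delta$ planes $q_{i,a}=y_{g+v_a}|_{X_i=a}$. Two planes in different directions *conflict* if they differ on their common line. If $q_{i,a}$ and $q_{j,b}$ conflict, one of them differs on that line from $y_{g+v_a+v_b}$. So constraint $(j,b)$ fails at $g+v_a$, or constraint $(i,a)$ fails at $g+v_b$. There are therefore at most $3\Delta Ar(g)$ conflicts.

Call a plane *heavy* if it has at least $\Delta/6$ conflicts. The number $h$ of heavy planes is at most $36Ar(g)$. Two conflicting planes differ at $\Delta-D=\Delta/3$ or more values in $[\Delta]$ of the third variable. Each corresponding plane in the third direction conflicts with one of them, so one of them is heavy.

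Suppose $h<\Delta/3$. Each direction then has at least $D+1$ light planes. Interpolate a symbol from $D+1$ light planes in direction 1. It agrees with every light plane in directions 2 and 3, since light planes never conflict. It consequently agrees with every light plane in direction 1 as well. Local minimality gives $r(g)\le h$. If instead $h\ge\Delta/3$, then $r(g)\le3\Delta\le9h$. In both cases $r(g)\le324Ar(g)$. □

**Lemma 11 (Restoring a register).** *There are positive integers $M,B\le2^{\tilde O(1)}$, independent of $Q$, and a gadget with the following property. On an arbitrary input word, its output holds a vector $z$ such that every entry of $Mz$ is the residue of an integer in $[-B,B]$. If the input holds a Boolean vector, then $z$ is that vector.*

*Proof.* Call a symbol *$(M',B')$-small* if its coefficients, multiplied by $M'$, are residues of integers in $[-B',B']$. By Eq. (5), all symbols in the encoding of a Boolean vector are $(M_0,B_0)$-small, where $M_0=(2^\Delta\Delta!)^3$ and $B_0=(2\Delta+2)^{3\Delta}$. The gadget has four steps.

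1. Run the circuit of Lemma 6(a), obtaining a word $y$.
2. Flag each position that violates a constraint or is not $(M_0,B_0)$-small.
3. At each position, take the OR of the flags over its neighbors in a list of bias $\sqrt\tau/10$ and length $\tilde O(1)$. Apply Lemma 9 to these bits.
4. Replace $y_g$ by zero wherever the agreement circuit outputs 1. Re-encode the result by Lemma 6(b).

If the input holds a Boolean vector, only $\tilde O(t)$ inputs to the agreement circuit equal 1. The common bit is then 0. Step 4 receives the original codeword with at most $\eta W+\tilde O(t)\le\mu W$ errors and returns its message.

Now consider any input. If the common bit is 1, the output holds zero. Suppose it is 0. Then fewer than $\tau W$ positions of $y$ deserve a flag. Otherwise at least $\tau W/2$ flags would be raised, and Chebyshev's inequality would give a flagged neighbor to at least 98% of positions, forcing the common bit to be 1. By Lemma 10, $y$ is within $10^{-6}W$ of a codeword $y^*$. The output therefore holds the message of $y^*$.

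All but $\mu W$ symbols of $y^*$ are $(M_0,B_0)$-small. Suppose that fewer than $\Delta/6$ neighbors of $g$ fail to be $(M',B')$-small. By Eq. (4), $y^*_g$ is obtained by Lagrange interpolation from $D+1$ small neighbors. The denominators divide $\Delta!$, so $y^*_g$ is $(\Delta!M',\Delta^{O(\Delta)}B')$-small. By Eq. (3), this reasoning shrinks the exceptional set by a factor $36(\mu+\lambda^2)<1/2$. After $L+1$ repetitions no exception remains, which gives $M$ and $B$. □

Fix $c$ so that $2^{L^c}>2^L(B^2+MB)^2$.

### B.4 From sums to arbitrary circuits

For $\alpha\in\{1,2\}$, consider the following statement.

**H($\alpha$).** Whenever $w^\alpha\le W$, there is a gadget that takes four vectors of length $w$ and returns the scalar $\sum_g m_1(g)m_2(g)m_3(g)m_4(g)$.

Sums with fewer factors follow by using a vector of ones. Lemmas 7 and 8 prove H(2). We now show that H($\alpha$) suffices to evaluate circuits. We will use this first with $\alpha=2$ to prove H(1), and then with $\alpha=1$.

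**Lemma 12 (Filter).** *Assume H($\alpha$) and $w^\alpha\le W$. There is a gadget that maps every word to a register holding a Boolean vector of length $w$. If the input already holds such a vector, that vector is preserved.*

*Proof.* Apply Lemma 11 and truncate to length $w$. Compute $\sum_g(z(g)^2-z(g))^2$ by H($\alpha$), and replace $z$ by zero unless this scalar vanishes.

Let $Z_g\in[-B,B]$ represent $Mz(g)$. Multiplied by $M^4$, the scalar is the residue of the integer $\sum_gZ_g^2(Z_g-M)^2$, which lies in $[0,Q)$. If it vanishes, every $Z_g$ is 0 or $M$, so $z$ is Boolean. Conversely, it vanishes for Boolean $z$. □

A *job of length $w$* is a sequence of $w$ instructions, each with a Boolean value, described by $\tilde O(1)$ Boolean vectors of length $w$. We use two kinds. In a *product job*, instruction $g$ multiplies two given bits $x(g)$ and $y(g)$. In a *program*, each instruction applies a binary gate to constants or earlier values. A vector is *correct up to $i$* if it begins with the first $i$ values.

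Let $w'\le w$. Given a job, a scalar $i$, and a Boolean vector $z$ that is correct up to $i$, define two tasks.

- **Next** outputs a job of the same kind and of length $w'$, whose values begin with values $i+1,\dots,\min\{i+w',w\}$ of the given job.
- **Append** also receives an arbitrary Boolean vector $z'$ of length $w'$. It places $z'$ after the first $i$ entries of $z$ and truncates to length $w$. It returns this vector and the largest $i'$ up to which the vector is correct.

**Lemma 13 (Resuming interrupted work).** *Assume H($\alpha$), and fix a kind of job. If Next and Append have gadgets whenever $w^\alpha\le W$, then so does the task of computing all values of a job.*

*Proof.* We may assume that $w$ is a power of two. Put $R=w^{\alpha-1}$ and $w_j=\min\{2^j,w\}$. We define a block $\mathcal B_j$ for jobs of length $w_j$ in registers of width $R2^j$. Note that $w_j^\alpha\le R2^j$.

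The block $\mathcal B_0$ evaluates one instruction using scalars. For $j\ge1$, the block $\mathcal B_j$ starts with $i=0$ and $z=0$, and does the following twice:

1. Apply Next with $w'=w_{j-1}$, and halve the width.
2. Run a fresh copy of $\mathcal B_{j-1}$.
3. Filter its output by Lemma 12, double the width, and apply Append.

It then outputs $z$. Let $\Lambda$ serve for all these gadgets, and put $K=2\Lambda/R$.

We claim that if $\mathcal B_j$ receives a job and contains $t$ faults, where $Kt<2^j$, then its output holds a Boolean vector of length $w_j$ that is correct up to at least

$$\min\{w_j,\ 2^j-Kt\}. \tag{6}$$

Since $t<R2^{j-1}/\Lambda$, all gadgets outside the two smaller blocks work. This also proves the case $j=0$.

Consider a smaller block containing $t'$ faults. If $Kt'<2^{j-1}$, induction shows that it completes the job or advances $i$ by at least $\min\{w_{j-1},2^{j-1}-Kt'\}$. When $w_{j-1}<2^{j-1}$ we have $w_{j-1}=w_j$, so an advance by $w_{j-1}$ completes the job. If $Kt'\ge2^{j-1}$, the filter still supplies a Boolean vector, and Append does not decrease $i$.

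In all cases, the job is completed or $i$ grows by at least $2^{j-1}-Kt'$. Adding the two contributions proves Eq. (6).

Double the width and choose $J$ with $R2^J=2W$, so that $2^{J-1}\ge w$. If $t<W/(2\Lambda)$, then $Kt<2^{J-1}$ and $\mathcal B_J$ completes the job. Level $j$ contains $2^{J-j}$ blocks, each with $O(\Lambda R2^j)$ gates of its own. The total size is $\tilde O(W)$. □

**Proposition 14 (Circuit evaluation).** *Assume H($\alpha$) and $w^\alpha\le W$. Every Boolean circuit of size at most $w$ can be evaluated on a Boolean vector by a gadget of width $W$.*

*Proof.* *Boolean products.* For product jobs, Next is a shift and a truncation. For Append, form the new vector $z$ by Lemma 7. Find $i'$ by binary search, testing whether $\sum_{g<i'}(z(g)-x(g)y(g))^2$ vanishes. This sum counts the wrong entries, is less than $Q$, and is available from H($\alpha$). Lemma 13 now gives entrywise products of Boolean vectors.

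*Shallow circuits.* A permutation of $2^h$ entries is a product of $2h-1$ stages, each swapping some pairs whose indices differ in one fixed bit (Beneš, 1964). A stage has the form $z\mapsto z-b\odot z+b\odot Tz$, where $b$ is a fixed Boolean vector and $T$ is a translation. So every fixed permutation of a Boolean vector has a gadget.

Take a circuit of size $\tilde O(w)$ and depth $\tilde O(1)$. Within these bounds, convert it to NAND gates with fan-out at most two. Store all node values in one register, enlarging the width by $\tilde O(1)$. The vector of first operands is a sum of two permuted and masked copies of this vector, and so is the vector of second operands. We can therefore update all gates simultaneously while keeping the inputs fixed. Repeating the update $\tilde O(1)$ times evaluates the circuit.

*Programs.* A batch of $w$ lookups in a table of $w$ bits has a circuit of size $\tilde O(w)$ and depth $\tilde O(1)$. Sort the queries together with the table entries using Batcher's network (1968), copy each entry to its queries by a prefix scan, and sort back.

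For programs, Next shifts the instructions, looks up the operands numbered at most $i$, replaces them by constants, and renumbers the rest. Append looks up all operands in the new vector, checks every instruction in parallel, and finds the first failed check. That check marks the first wrong value, because all its operands come earlier. Both tasks are thus shallow circuits and have gadgets.

Lemma 13 now evaluates programs. A circuit on input $x$ is a fixed program with the bits of $x$ inserted as constants. A permutation and a truncation extract its outputs. □

### B.5 Scattering and gathering

We use two complete binary trees of gadgets. Their leaves are registers of width $W_0$ carrying blocks of length $w\le W_0$. A node at height $i$ has width $2^iW_0$ and handles a vector of length $2^iw$.

In a *scatter tree*, each node sends the two halves of its vector to its children, using Lemma 7. In a *gather tree*, each node filters the words from its children and concatenates the resulting Boolean vectors. This requires H($\alpha$) and $(2^iw)^\alpha\le2^iW_0$ at every height.

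Let $\Lambda$ serve for the nodes. Call a node at height $i$ *overrun* if it contains at least $2^iW_0/\Lambda$ faults. The definitions give three facts.

1. If a scatter tree receives a vector, every leaf without an overrun ancestor holds its correct block.
2. If the root of a gather tree is not overrun, its output holds a Boolean vector. This vector contains the block of every leaf that holds a Boolean block and has no overrun ancestor.
3. An overrun node contains at least $W_0/\Lambda$ faults for each leaf below it. Hence $t$ faults place at most $\Lambda t/W_0$ leaves below overrun nodes.

### B.6 Sums at near-linear cost

**Proposition 15.** *H(1) holds.*

*Proof.* Let $\Lambda$ serve for the gadgets obtained from H(2), including the compositions and tree nodes used below. Let $\rho=\tilde O(1)$ be a sufficiently large power of two, with $\rho\ge\Lambda$.

For each power of two $n$, we construct a circuit $\mathcal S_n$. It computes the sum in H(1) for vectors of length $n$ in registers of width $\rho n$, and it is correct with fewer than $n$ faults. For $n$ below a constant, use H(2).

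Otherwise put $p=2^{\lfloor\delta\log n\rfloor}$ and $b=n/p$, where the constant $\delta\le1/2$ is chosen below. Let $\omega$ be a primitive $8p$-th root of unity. View each $m_i$ as a $p\times b$ matrix. Let $M_{i,u}$ be the polynomial of degree less than $p$ whose value at $\omega^{8j}$ is entry $(j,u)$. Then

$$N(Y)=\sum_{u<b}\ \prod_{i=1}^4M_{i,u}(Y)$$

has degree less than $4p$, and the required sum is $\sum_{j<p}N(\omega^{8j})$. The circuit has four steps.

1. Apply an inverse Fourier transform of length $p$ and then a transform of length $8p$ to the columns. This gives the four $8p\times b$ matrices $(M_{i,u}(\omega^j))_{j,u}$.
2. Scatter their rows, treating the four matrices together, to registers of width $\rho b$.
3. Run a copy of $\mathcal S_b$ on each row to obtain $N(\omega^j)$. Convert this scalar to a Boolean block of length $\lceil\log Q\rceil$.
4. Gather the $8p$ blocks and read them modulo $Q$. Use Proposition 14 with $\alpha=2$ to decode $N$ and compute the required sum. Convert the result to a scalar.

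We check that step 4 fits within its widths. The Berlekamp–Welch algorithm recovers a polynomial of degree less than $4p$ from $8p$ values with at most $2p$ errors, in polynomial time. So the final computation has a circuit of size $(pL)^{c'}$ for a constant $c'\ge1$. With $\delta=1/(2c')$ and $\rho\ge L^{2c'}$, the square of this size is at most $\rho n$. The gather tree needs $8p\lceil\log Q\rceil^2\le\rho b$. This holds for large enough $\rho=\tilde O(1)$, since $p\le b$.

Suppose there are fewer than $n$ faults. Step 1, the root of the gather tree and the final computation all work, since their widths are at least $\rho n$. A gathered value can be wrong only if its row lies below an overrun node of one of the trees, or its part of step 3 contains at least $b$ faults. By fact 3, fewer than $n/b=p$ values are wrong. Decoding therefore succeeds.

The sizes satisfy

$$\frac{|\mathcal S_n|}{n}\le8\,\frac{|\mathcal S_b|}{b}+\tilde O(1).$$

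Above the constant threshold, $\log b\le(1-\delta/2)\log n$. The recursion has $O(\log L)$ levels, so $|\mathcal S_n|=\tilde O(n)$. To obtain H(1) at width $W$, enlarge the width by $\rho$, apply $\mathcal S_W$, and reduce the width again. □

### B.7 Completion of Theorem 3

*Proof.* By Proposition 15, all preceding gadgets are available with $\alpha=1$. Let $\Lambda$ serve for them, and choose a power of two $W_0=\tilde O(1)$ with $W_0\ge\Lambda$. Let $n$ be a power of two in $[s,2s)$.

Each input bit is encoded, by its own circuit, as a vector of length one in a register of width $W_0$. Add dummy leaves and collect the inputs with a gather tree on $n$ leaves. Discard the dummy entries and evaluate $f$ by Proposition 14 at width $nW_0$. Scatter the result to $n$ leaves. Each output is read from its leaf by its own copy of the correction circuit of Lemma 6(a). The total size is $\tilde O(s)$.

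Consider an execution with $t$ faults. If $t\ge s$, Eq. (2) holds with $x'=x$, because there are at most $s$ outputs. Otherwise $t<n$, so the root of the gather tree and the evaluation gadget work. The root supplies a Boolean input $x'$, and the scatter tree receives $f(x')$.

Call a leaf *spoiled* if its own circuit contains a fault or it lies below an overrun node. Since $W_0\ge\Lambda$, fact 3 shows that the two trees together have at most $t$ spoiled leaves. At every unspoiled input leaf, $x'_i=x_i$. At every unspoiled output leaf, $y_j=f(x')_j$. Therefore

$$d_{\mathrm H}(x,x')+d_{\mathrm H}(y,f(x'))\le t.\qquad\square$$
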